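\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\SR{\mathrm{SR}}
\def\tg{\mathrm{tg}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sC{\mathsf{C}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}

\title{\bf On the Sharpe Ratio of Multiperiod Mean-Variance Portfolios under Joint Estimation Error and Growing Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Gao and Wang (2026) studied the limiting out-of-sample Sharpe ratio of the reference-regulated multiperiod mean-variance (RRMV) policy. They assume Gaussian returns, a fixed horizon $T$, and that either the mean or the covariance matrix is known. We characterize this ratio when both are estimated from $n$ observations, allowing non-Gaussian returns, more assets than observations, and pervasive factors. For a zero reference, and for nondegenerate nonzero references, the characterization holds for every horizon $T=o(\sqrt n)$, and so does an estimator computed from the data. The range is sharp: in a Gaussian market with a constant penalty, no deterministic approximation is ratio-consistent once $T$ is of order $\sqrt n$. We also show that an active reference limits the Sharpe ratio to $O(T^{-1/2})$. A recalibrated policy that trades the same estimated funds attains their exponentially growing optimum for $T=o(n)$.
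\end{abstract}

\section{Introduction}

The mean-variance criterion of Markowitz (1952) was solved for terminal wealth over several periods by Li and Ng (2000). Their policy reacts to current wealth, and with known moments its Sharpe ratio grows exponentially with the horizon $T$. In practice the moments of $p$ assets come from $n$ observations, with $p$ comparable to $n$, and the same error enters all $T$ decisions.

To control this error, Deng, Gao and Wang (2026), henceforth DGW, proposed the RRMV objective
\[
\omega\Var(X_T)-\E X_T+\omega\sum_{k=0}^{T-1}\E\|u_k-X_kw_k\|_{Q_k}^2 ,
\]
which pulls the holdings $u_k$ toward a reference $w_k$. Their main results (Theorems 5 and 6) give the limiting out-of-sample Sharpe ratio with an estimated mean and known covariance, and with an estimated covariance and known mean. The horizon is fixed and no rate is given.

The policy that an investor actually runs estimates both moments, and it can behave qualitatively differently. Section~\ref{sec:zero} gives a market in which the Sharpe ratio grows exponentially in $T$ under either error alone and decays exponentially under both.

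This paper makes four contributions. First, we characterize the Sharpe ratio under joint estimation error, for time-varying penalties and references (Theorem~\ref{thm:main}). The error acts through two scalars per period. In sample, it discounts the continuation value by a factor $\tau<1$. Out of sample, it multiplies the expected squared distance to the next wealth goal by a factor $\kappa>1$.

Second, we let the horizon grow. The approximation error is of order $T/\sqrt n$, even when the Riccati recursion defining the policy is not uniformly contracting. The same bound holds for a data-based estimator.

Third, we show that the order $T/\sqrt n$ cannot be improved (Theorem~\ref{thm:sharp}).

Finally, we show that the plug-in policy can be exponentially inefficient, and we remove the loss using only the data (Theorem~\ref{thm:cal}).

\subsection{Related Literature}

For a single period, joint estimation error in high dimensions is well understood. See El Karoui (2010), Didisheim et al.\ (2023), Lu, Yang and Zhang (2024), and especially Rubio, Mestre and Palomar (2012), who allow shrinkage targets for both moments and give bias corrections. Meng, Cao and Wang (2025) estimate the single-period out-of-sample Sharpe ratio. Reweighting estimated funds for out-of-sample performance goes back at least to Kan and Zhou (2007).

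We write each period as a ridge regression, in the spirit of Britten-Jones (1999). Deterministic equivalents for ridge regression, with errors $n^{-1/2}$ up to logarithms, are due to Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). The latter also treat the generalized cross-validation of Golub, Heath and Wahba (1979). The one-period formulas in Lemma~\ref{lem:ridge} are of this known type. We prove the version we need, which is locally uniform in the penalty and has no logarithmic loss. Its first step uses the small-ball method of Mendelson (2015).

Riccati perturbation bounds for certainty-equivalent control appear in Mania, Tu and Recht (2019) and Coppens and Patrinos (2020). They require small parameter error, whereas here that error does not vanish. Contraction of Riccati maps in a logarithmic metric is classical (Bougerol, 1993). What is new in this paper is the multiperiod analysis: the equivalent dynamic system, its sharp range of validity, and the guarantee for recalibration.

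\subsection{Paper Organization and Notations}

Section~2 describes the policy, Section~3 its performance, and Section~4 the recalibration. Section~5 concludes. All proofs are in the Supplementary Material.

We write $\|x\|_Q^2=x^\top Qx$. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r$ and the constants in the assumptions. We write $U=O_*(\delta)$ if $\|U\|_{L^q}\le C_q\delta$ for every $q<\infty$. By H\"older's inequality such bounds may be multiplied.

\section{Market Model and the Plug-in RRMV Portfolio}

\subsection{The plug-in policy}

The excess returns $P_k\in\mathbb R^p$ are i.i.d.\ copies of a vector $P$ with mean $\mu$ and covariance $\Sigma\succ0$. Put $\theta=\mu^\top\Sigma^{-1}\mu$. Wealth starts at $X_0=1$ and follows $X_{k+1}=rX_k+P_k^\top u_k$, where $r>0$ is fixed. The investor has observed independent copies $Y_1,\dots,Y_n$ of $P$, with sample mean $\hat\mu$, sample covariance $\hat\Sigma$, and $\hat S=\hat\Sigma+\hat\mu\hat\mu^\top=n^{-1}\sum_iY_iY_i^\top$.

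The plug-in policy of DGW (their equations (4)--(7)) is as follows. Set $a_T=b_T=1$ and $c_T=0$. With $D_k=a_{k+1}\hat S+Q_k$ and $v_k=ra_{k+1}\hat\mu-Q_kw_k$, let
\begin{equation}\label{eq:dgw}
\begin{gathered}
a_k=r^2a_{k+1}+\|w_k\|_{Q_k}^2-v_k^\top D_k^{-1}v_k,\qquad
b_k=b_{k+1}(r-v_k^\top D_k^{-1}\hat\mu),\\
c_k=c_{k+1}-b_{k+1}^2\hat\mu^\top D_k^{-1}\hat\mu,\qquad
u_k=D_k^{-1}(\gamma b_{k+1}\hat\mu-X_kv_k).
\end{gathered}
\end{equation}
The investor specifies either a risk aversion $\omega>0$ or a target $X_\tg>r^T$, and accordingly
\begin{equation}\label{eq:gamma}
\gamma=\frac{b_0+1/(2\omega)}{1+c_0}\qquad\text{or}\qquad\gamma=\frac{b_0-X_\tg}{c_0}.
\end{equation}
The out-of-sample Sharpe ratio is
\begin{equation}\label{eq:sr}
\SR=\frac{\E X_T-r^T}{\sqrt{T\Var X_T}},
\end{equation}
where moments of wealth are conditional on the sample. On the events used below, all $a_k$ are positive and the denominators in \eqref{eq:gamma} are nonzero.

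\subsection{A regression form of the policy}

Fix a pair $(Q,w)$. For $a>0$ and $(x,y)\in\mathbb R^2$, let
\begin{equation}\label{eq:ridge}
\hat V(a;x,y)=\min_u\Big\{\frac1n\sum_{i=1}^n(y-Y_i^\top u)^2+\frac1a\|u-xw\|_Q^2\Big\},
\end{equation}
with minimizer $\hat u(a;x,y)$. The out-of-sample residual $y-P^\top\hat u$ has mean and second moment
\[
\hat e=y-\mu^\top\hat u,\qquad \hat L=\hat e^2+\|\hat u\|_\Sigma^2 .
\]
As functions of $(x,y)$, $\hat e$ is linear and $\hat V,\hat L$ are quadratic forms. A subscript $k$ refers to $(Q_k,w_k)$.

More generally, any such family $(V_k,e_k,L_k)$ with $L_k\ge e_k^2$ defines a \emph{system}. Write
\[
V_k(a_{k+1};x,\bar x-rx)=\sA_kx^2-2\sB_kx\bar x+\sC_k\bar x^2 .
\]
Starting from $a_T=b_T=1$ and $c_T=0$, put
\begin{equation}\label{eq:back}
a_k=\sA_ka_{k+1},\qquad b_k=\sB_kb_{k+1},\qquad c_k=c_{k+1}-(1-\sC_k)b_{k+1}^2/a_{k+1}.
\end{equation}
Define $\gamma$ by \eqref{eq:gamma} and the wealth goals by $\bar X_k=\gamma b_k/a_k$. Let wealth start at $1$ and satisfy, with $y_k=\bar X_{k+1}-rX_k$,
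\begin{equation}\label{eq:fwd}
\E[\bar X_{k+1}-X_{k+1}\mid X_k]=e_k(a_{k+1};X_k,y_k),\quad
\E[(\bar X_{k+1}-X_{k+1})^2\mid X_k]=L_k(a_{k+1};X_k,y_k).
\end{equation}
These relations determine $\E X_k$ and $\E X_k^2$ recursively, and hence the ratio \eqref{eq:sr}.

\begin{lemma}\label{lem:rep}
The policy \eqref{eq:dgw} is $u_k=\hat u_k(a_{k+1};X_k,y_k)$, and its Sharpe ratio is that of the system $(\hat V,\hat e,\hat L)$.
\end{lemma}

\section{Out-of-Sample Performance under Joint Estimation Error}

\subsection{Out-of-Sample Analysis}

The constants $K$, $K_q$ and $\nu>0$ below are fixed. All inputs other than $r$ may depend on $n$.

\begin{assumption}\label{as:ret}
We have $p\le Kn$ and $\theta\le K$. The vector $z=\Sigma^{-1/2}(P-\mu)$ satisfies $\|z^\top Bz-\tr B\|_{L^q}\le K_q\|B\|_F$ for all deterministic $B$ and all $q\ge2$.
\end{assumption}

\begin{assumption}\label{as:pen}
The inputs $Q_k\succ0$ and $w_k$ are deterministic, $\|w_k\|^2_{\Sigma+Q_k}\le K$, and $\tr(\Sigma Q_k^{-1})\le Kn$. At least $\nu n$ eigenvalues of $\Sigma Q_k^{-1}$ are at least $1/K$.
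\end{assumption}

The condition on $z$ holds for independent coordinates with bounded moments of each order (Bai and Silverstein, 2010, Lemma B.26). With $Q_k=\rho I$, Assumption~\ref{as:pen} allows $\Sigma$ to have eigenvalues of order $p$.

Given $(Q,w)$ and $a>0$, let $\tau\in(0,1)$ solve
\begin{equation}\label{eq:tau}
1-\tau=d_1,\qquad\text{where}\quad d_j=\frac{\tr H^j}{n},\quad H=\Sigma^{1/2}\Big(\Sigma+\frac{Q}{a\tau}\Big)^{-1}\Sigma^{1/2}.
\end{equation}
There is exactly one solution, since $d_1$ increases from $0$ with $\tau$. Put $\kappa=1/(1-d_2)$ and $m_j=\mu^\top\Sigma^{-1/2}H^j\Sigma^{-1/2}\mu$. Define
\begin{equation}\label{eq:star}
V^*=\min_u\Big\{\tau\,\E(y-P^\top u)^2+\frac1a\|u-xw\|_Q^2\Big\},\quad
e^*=y-\mu^\top u^*,\quad L^*=\kappa\big(e^{*2}+\|u^*\|_\Sigma^2\big),
\end{equation}
where $u^*$ is the minimizer. Closed forms are given in \eqref{eq:closed}. The system $(V^*,e^*,L^*)$ is deterministic. We mark its quantities by a star and call its Sharpe ratio $\SR^*$.

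For a data-based version, put $\hat\tau=1-n^{-1}\tr\big(\hat S(\hat S+Q/a)^{-1}\big)$ and
\[
\tilde e=\frac{y-\hat\mu^\top\hat u}{\hat\tau},\qquad \tilde L=\frac1{n\hat\tau^2}\sum_{i=1}^n(y-Y_i^\top\hat u)^2 .
\]
Let $\widetilde\SR$ be the Sharpe ratio of the system $(\hat V,\tilde e,\tilde L)$.

\begin{lemma}\label{lem:ridge}
Let Assumptions \ref{as:ret} and \ref{as:pen} hold for $(Q,w)$, and let $0<a_\circ\lesssim1$. The supremum of
\[
|\hat V-V^*|+|\hat e-e^*|+|\hat L-L^*|+|\tilde e-e^*|+|\tilde L-L^*|
\]
over $|\log(a/a_\circ)|\le1$ and $x^2+y^2\le1$ is $O_*(n^{-1/2})$.
\end{lemma}

\subsection{Performance of the multiperiod RRMV portfolio}

For growing horizons we assume
\begin{equation}\label{eq:r}
r^2(1-\nu)<1 .
\end{equation}
For a monthly rate $r=1.004$, this holds once $\nu\ge0.008$. Call $w_k$ \emph{active} if $\|(\Sigma+Q_k)^{-1}Q_kw_k\|_\Sigma\ge1/K$, so that it has a nonvanishing effect on the holdings.

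\begin{assumption}\label{as:ref}
For every $k$, the reference $w_k$ is active, $a_k^*\ge1/K$, and $\sqrt\theta\,\|w_k\|_\Sigma\le r-1/K$. If a target is specified, then also $|X_\tg-b_0^*|\ge|b_0^*|/K$.
\end{assumption}

The first two requirements hold, with a larger $K$, if $r\ge1$, $\Sigma\preceq KQ_k$, $\mu^\top w_k\ge0$ and $\|w_k\|_\Sigma\ge1/K$ (see Lemma~\ref{lem:det}). The third asks that the volatility of the reference, times the best one-period Sharpe ratio, stay below the gross risk-free return.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:ret} and \ref{as:pen}, in each case below there is a random variable $\cE=O_*(T/\sqrt n)$ such that the stated bound holds on the event $\{\cE\le1/C\}$.
\begin{enumerate}
\item[(i)] \emph{Bounded horizon, arbitrary references.} If $T\le K$, the specified $1/\omega$ or $X_\tg$ is at most $K$, and $\Var X_T^*\ge1/K$, then $|\SR-\SR^*|\le C\cE$.
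\item[(ii)] \emph{Any horizon, zero reference.} If \eqref{eq:r} holds, all $w_k=0$, and $\mu^\top(\Sigma+Q_{T-1})^{-1}\mu\ge1/K$, then $|\SR/\SR^*-1|\le C\cE$. Here
\begin{equation}\label{eq:zero}
\SR^*=\frac{\prod_{k<T}(1+m_{1,k})-1}{\sqrt{T\big(\prod_{k<T}\kappa_k(1+m_{2,k})-1\big)}},
\end{equation}
with the $k$th factors evaluated at $(Q_k,a_{k+1}^*)$.
\item[(iii)] \emph{Any horizon, active references.} If \eqref{eq:r} and Assumption~\ref{as:ref} hold, then
\[
\sqrt T\,|\SR-\SR^*|\le C\cE\,\big(1+\sqrt T\,|\SR^*|\big).
\]
\end{enumerate}
The same bounds hold with $\widetilde\SR$ in place of $\SR$.
\end{theorem}

Thus $\cE\to0$ in probability when $T=o(\sqrt n)$. By the Borel--Cantelli lemma, the convergence is almost sure when $T\le n^{1/2-\delta}$ for some $\delta>0$. The next theorem shows that no choice of deterministic equivalent could give a better rate.

\begin{theorem}\label{thm:sharp}
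Let returns be Gaussian with $\theta>0$ fixed and $p/n\to c\in(0,\infty)$. Suppose $r>1$ and $r^2(1-c)<1$. There are $\rho_n\to\rho\in(0,\infty)$ such that $Q_k=\rho_n\Sigma$ and $w_k=0$ satisfy the hypotheses of Theorem~\ref{thm:main}(ii), and the following holds. For every $T=T_n\to\infty$, all deterministic $s_n>0$ and every $\delta>0$,
\[
\limsup_{n\to\infty}\ \Pr\Big(e^{-\delta T/\sqrt n}\le\SR/s_n\le e^{\delta T/\sqrt n}\Big)\le C\delta .
\]
In particular, if $\liminf T/\sqrt n>0$, then $\SR/s_n$ does not tend to $1$ in probability.
\end{theorem}

\subsubsection{Scenario (i): zero reference.}\label{sec:zero}

DGW obtain their explicit formulas for the rescaled penalties $Q_k=a_{k+1}Q$. The following is the counterpart of their Corollaries 3 and 4 under joint error.

\begin{corollary}\label{cor:scaled}
Let $w_k=0$ and $Q_k=a_{k+1}Q$. Suppose Assumptions \ref{as:ret} and \ref{as:pen} hold for $(Q,0)$, and $\mu^\top(\Sigma+Q)^{-1}\mu\ge1/K$. Evaluate $m_j$ and $\kappa$ at $(Q,1)$, and put
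\[
\SR^*=\frac{(1+m_1)^T-1}{\sqrt{T\big([\kappa(1+m_2)]^T-1\big)}} .
\]
Then $\sup_{T\ge1}T^{-1}|\log(\SR/\SR^*)|=O_P(n^{-1/2})$.
\end{corollary}

So $T\,\SR^{*2}$ has the long-run growth factor $(1+m_1)^2/(\kappa(1+m_2))$ per period. Take $Q=\rho\Sigma$, $p/n\to c<1$, and then $\rho\downarrow0$. The factors are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Estimated & Growth factor & At $\theta=c=1/4$\\
\hline
Mean only & $(1+c+\theta)^2/(\theta+c+(1+c)^2)$ & $12/11$\\
Covariance only & $(1+\theta/(1-c))^2/(1+\theta/(1-c)^3)$ & $48/43$\\
Both & $(1+\theta)(1-c)$ & $15/16$\\
\hline
\end{tabular}
\end{center}
The first row comes from Corollary 3 of DGW. The second comes from their Corollary 1 and the standard limits $\mu^\top\hat\Sigma^{-1}\mu\to\theta/(1-c)$ and $\|\hat\Sigma^{-1}\mu\|_\Sigma^2\to\theta/(1-c)^3$.\footnote{Their Corollary 4 has a denominator of the form $\kappa^T((1+v)^T-1)$ under the root, whereas their Corollary 1 yields $(1+\kappa v)^T-1$. We use the latter. The two agree at $T=1$.} In this market each separate analysis predicts exponential growth, while the Sharpe ratio of the feasible policy decays exponentially.

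\subsubsection{Scenario (ii): active reference.}

An active reference in the last period alone rules out growth with the horizon.

\begin{corollary}\label{cor:cap}
Under Assumptions \ref{as:ret} and \ref{as:pen}, suppose that $w_{T-1}$ is active. With probability tending to one, $\SR\le C/\sqrt T$ whenever it is defined. There is no restriction on $T$ or $\gamma$.
\end{corollary}

\section{A Recalibrated Feedback Policy}

In period $k$ the plug-in policy invests in the space $\mathcal U_k=\{\hat u_k(a_{k+1};x,y):x,y\in\mathbb R\}$, which is spanned by at most two funds. Let $\vartheta_k$ be the largest value of $(\mu^\top u)^2/\|u\|_\Sigma^2$ on $\mathcal U_k\setminus\{0\}$. The investor does not know it.

Choose $(x,y)$ to minimize the observable quadratic
\begin{equation}\label{eq:G}
\tilde G_k(x,y)=(1-y)^2+2(1-y)\,\tilde e_k(a_{k+1};x,y)+\tilde L_k(a_{k+1};x,y),
\end{equation}
taking $x=0$ if $w_k=0$. Let $f_k=\hat u_k(a_{k+1};x,y)$ at the minimizer. For any $\Gamma>r^T$, the \emph{recalibrated policy} is
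\[
u_k=(\Gamma r^{k+1-T}-rX_k)\,f_k .
\]
Write $\SR_{\rm cal}$ for the positive part of its Sharpe ratio.

\begin{theorem}\label{thm:cal}
Every adapted square-integrable policy with $u_k\in\mathcal U_k$, including the plug-in policy, satisfies $1+T\,\SR^2\le\prod_{k<T}(1+\vartheta_k)$.

Suppose Assumptions \ref{as:ret} and \ref{as:pen} and \eqref{eq:r} hold, all $a_k^*\ge1/K$, and each $w_k$ is zero or active. If $T=o(n)$, then
\[
\frac{1+T\,\SR_{\rm cal}^2}{\prod_{k<T}(1+\vartheta_k)}=1-O_P(T/n).
\]
If moreover $\mu^\top(\Sigma+Q_k)^{-1}\mu\ge1/K$ for all $k$, then $\min_k\vartheta_k\ge1/C$ with probability tending to one.
\end{theorem}

The upper bound is the frontier of Li and Ng (2000) for these funds. The content of the theorem is that the data suffice to attain it, even at horizons beyond $\sqrt n$. Under the last condition $\SR_{\rm cal}$ grows exponentially in $T$, in contrast with Corollary~\ref{cor:cap}. This comparison concerns two moments of wealth and says nothing about its lower tail.

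\section{Conclusion}

With both moments estimated, the RRMV policy behaves like a population policy with discounting and added noise. This description holds for $T=o(\sqrt n)$, and in general no deterministic description holds further. Recalibration remains efficient for $T=o(n)$.

Our results do not cover references estimated from the same sample. Nonzero references whose effect vanishes as $n\to\infty$ are covered only for bounded horizons.

\section*{References}
{\small\parindent0pt\parskip2pt
Bai, Z. and Silverstein, J.\,W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.} 31.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. \emph{J. Finance} 54.

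Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.

Coppens, P. and Patrinos, P. (2020). Sample complexity of data-driven stochastic LQR with multiplicative uncertainty. arXiv:2005.12167.

Deng, Y., Gao, J. and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

Didisheim, A., Ke, S., Kelly, B. and Malamud, S. (2023). Complexity in factor pricing models. Working paper.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \emph{Ann. Statist.} 38.

Golub, G., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics} 21.

Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{J. Financ. Quant. Anal.} 42.

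Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Math. Finance} 10.

Lu, Y., Yang, Y. and Zhang, T. (2024). Double descent in portfolio optimization. arXiv:2411.18830.

Mania, H., Tu, S. and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.

Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. \emph{J. Amer. Statist. Assoc.}

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Rubio, F., Mestre, X. and Palomar, D.\,P. (2012). Performance analysis and optimal selection of large mean-variance portfolios under estimation risk. arXiv:1110.3460.
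\par}

\clearpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Replacing $(P,u,w,Q)$ by $(\Sigma^{-1/2}P,\ \Sigma^{1/2}u,\ \Sigma^{1/2}w,\ \Sigma^{-1/2}Q\Sigma^{-1/2})$ leaves all scalar quantities unchanged. We therefore take $\Sigma=I$ throughout, and write $\Omega=\E PP^\top=I+\mu\mu^\top$. A prime denotes differentiation in $\log a$.

\section{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Put $a=a_{k+1}$ and $y=\bar x-rx$. Then $(\hat S+Q_k/a)^{-1}=aD_k^{-1}$ and $y\hat\mu+xQ_kw_k/a=\bar x\hat\mu-xv_k/a$. Hence the minimizer in \eqref{eq:ridge} is $D_k^{-1}(a\bar x\hat\mu-xv_k)$, and the minimum is
\[
(\bar x-rx)^2+x^2\|w_k\|_{Q_k}^2/a-a\,\|\bar x\hat\mu-xv_k/a\|^2_{D_k^{-1}} .
\]
Reading off the coefficients turns \eqref{eq:back} into \eqref{eq:dgw}. At $(x,\bar x)=(X_k,\bar X_{k+1})$ the minimizer is $u_k$. Finally, $\bar X_{k+1}-X_{k+1}=y_k-P_k^\top u_k$, which gives \eqref{eq:fwd}.
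\end{proof}

We record three consequences of \eqref{eq:back} for the sample and starred systems. In both, $\sA_k\sC_k\ge\sB_k^2$ and $0<\sC_k\le1$. Telescoping $1+c_k-b_k^2/a_k$ gives
\begin{equation}\label{eq:c}
1+c_k=\frac{b_k^2}{a_k}+\sum_{j\ge k}\frac{b_{j+1}^2}{a_{j+1}}\Big(\sC_j-\frac{\sB_j^2}{\sA_j}\Big).
\end{equation}
In particular $1+c_k\ge b_k^2/a_k$, so that $1+c_k\ge\sC_k(1+c_{k+1})$. Thus
\begin{equation}\label{eq:c2}
1+c_0\ge\prod_k\sC_k,\qquad -c_0=\sum_k\frac{b_{k+1}^2}{a_{k+1}}(1-\sC_k)\ge1-\sC_{T-1}.
\end{equation}

\section{Proofs for Section 3}

\subsection{The deterministic system}

Now $H=(I+Q/(a\tau))^{-1}$. Completing the square in \eqref{eq:star} gives
\begin{equation}\label{eq:closed}
\begin{gathered}
e^*=\frac{y-x\mu^\top(I-H)w}{1+m_1},\qquad u^*=e^*H\mu+x(I-H)w,\\
V^*=\tau\big[(1+m_1)e^{*2}+x^2w^\top(I-H)w\big].
\end{gathered}
\end{equation}
In particular $\sC^*=\tau/(1+m_1)$ and $\sB^*=\sC^*\big(r+\mu^\top(I-H)w\big)$. Let $F(a)=aV^*(a;1,-r)$, so that $a_k^*=F_k(a_{k+1}^*)$. Define the local contraction rate $\pi=1-(\log F)'$.

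\begin{lemma}\label{lem:det}
Under Assumptions \ref{as:ret} and \ref{as:pen} the following hold, where $a\lesssim1$ in (a)--(c).
\begin{enumerate}
\item[(a)] $\tau,\kappa,\sA^*,\sC^*\asymp1$, the coefficients of $V^*,e^*,L^*$ are bounded, and $0\le\pi\le1$.
\item[(b)] If $a\gtrsim1$, then $d_1$, $\kappa-1$ and $\pi$ are $\gtrsim1$. If also $w$ is active, then $V^*$ and $L^*-e^{*2}$ are $\gtrsim x^2+y^2$.
\item[(c)] If $a\gtrsim1$ or $w=0$, every coefficient of $V^*,e^*,L^*$ has derivative $O(\pi)$.
\item[(d)] If $T\le K$, then all $a_k^*\asymp1$. Under \eqref{eq:r}, all $a_k^*\lesssim1$.
\item[(e)] If $\Sigma\preceq KQ_k$ and $\E(r+P^\top w_k)^2\ge1+1/K$ for all $k$, then all $a_k^*\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $1-\tau=d_1\le Ka\tau$ and $1-d_2\ge\tau$, so $\tau,\kappa\asymp1$. Also $\sA^*\ge\tau\min_u\E(r+P^\top u)^2=\tau r^2/(1+\theta)$. The other bounds on the coefficients follow from \eqref{eq:closed}.

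Put $\alpha=a\tau$. Since $dH/d\log\alpha=H-H^2$, differentiating \eqref{eq:tau} gives
\begin{equation}\label{eq:der}
(\log\alpha)'=\tau\kappa,\qquad H'=\tau\kappa(H-H^2),\qquad 1-\tau\kappa=\kappa(d_1-d_2)\ge0 .
\end{equation}
Now $F=\min_u\{\alpha\E(r+P^\top u)^2+\|u-w\|_Q^2\}$. By the envelope theorem, $d\log F/d\log\alpha=1-\pi_0$ for some $\pi_0\in[0,1]$. Hence
\begin{equation}\label{eq:pi}
1\ge\pi=1-\tau\kappa(1-\pi_0)\ge\max(d_1-d_2,\ \pi_0).
\end{equation}

(b) By Assumption~\ref{as:pen}, at least $\nu n/2$ eigenvalues of $Q^{-1}$ lie in $[1/K,2K/\nu]$. The corresponding eigenvalues of $H$ are bounded away from $0$ and $1$. So $d_2\gtrsim1$ and $d_1-d_2\gtrsim1$, which proves the first claim.

Since $\alpha\asymp1$, an active $w$ has $\|(I-H)w\|\gtrsim\|(I+Q)^{-1}Qw\|\ge1/K$. By \eqref{eq:closed}, $|x|+|y|\lesssim|e^*|+\|u^*\|$. It remains to note that $V^*\ge\tau(e^{*2}+\|u^*\|^2)$ and $L^*-e^{*2}\ge(\kappa-1)(e^{*2}+\|u^*\|^2)$.

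(c) By \eqref{eq:closed} and \eqref{eq:der} all derivatives are bounded, which settles the case $a\gtrsim1$. If $w=0$, then
\begin{equation}\label{eq:w0}
V^*=\frac{\tau y^2}{1+m_1},\qquad e^*=\frac{y}{1+m_1},\qquad L^*=\frac{\kappa(1+m_2)y^2}{(1+m_1)^2}.
\end{equation}
Here $F=\alpha r^2/(1+m_1)$, so $\pi_0=(m_1-m_2)/(1+m_1)$. Since $0\preceq H^2-H^3\preceq H-H^2$, we have $|m_1'|+|m_2'|\lesssim m_1-m_2$ and $|\tau'|+|\kappa'|\lesssim d_1-d_2$. Now apply \eqref{eq:pi}.

(d) The first claim follows from (a) by induction. For the second, choose $\tau_0>0$ with $1-\nu<\tau_0<r^{-2}$. If $\tau\ge\tau_0$, then
\[
1-\tau_0\ge d_1\ge\nu a\tau_0/(K+a\tau_0),
\]
which fails for $a$ above some constant $A$. Taking $u=0$ gives $F(a)\le r^2\tau a+K$. Therefore $F(a)\le r^2\tau_0a+r^2A+K$ for all $a$, and the iterates are bounded.

(e) Here $\|H\|\le Ka$, so $\sA^*=\E(r+P^\top w)^2+O(a)$. This is at least $1$ for $a\le\underline a$, where $\underline a\in(0,1)$ is a constant. Each $F_k$ is nondecreasing, so it maps $[\underline a,\infty)$ into itself.
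\end{proof}

The remark after Assumption~\ref{as:ref} follows from (e) and from $(I+Q)^{-1}Q\succeq I/(1+K)$ when $Q\succeq I/K$.

\subsection{Proof of Lemma~\ref{lem:ridge}}

By polarization it suffices to treat a fixed bounded $(x,y)$. Put $M=Q/a$ and $R=(\hat S+M)^{-1}$, and note that $\tr M^{-1}\lesssim n$. In this proof, a subscript $i$ on $\hat S,R,\hat u,\hat V$ means that $Y_i$ is deleted while the factor $1/n$ is kept.

If $v$ and $B$ are independent of $Y_i$ and $\|v\|,\|B\|=O_*(1)$, then Assumption~\ref{as:ret} gives
\begin{equation}\label{eq:qf}
Y_i^\top v=O_*(1),\qquad Y_i^\top BY_i/n=\tr B/n+O_*(n^{-1/2}).
\end{equation}

\emph{Step 1: a priori bounds.} Let $\phi(s)=\min(|s|,1)$. For a unit vector $v$ we have $\E(P^\top v)^2\ge1$ and $\E(P^\top v)^4\lesssim1$. The Paley--Zygmund inequality gives $\E\phi(P^\top v)\ge4\beta$ for a constant $\beta>0$.

Let $\mathcal V=\{v:\|v\|=1,\ v^\top Mv\le\delta\}$. By symmetrization and contraction (Boucheron, Lugosi and Massart, 2013, Chapter 11) and Cauchy--Schwarz,
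\[
\E\sup_{v\in\mathcal V}\Big|\frac1{n-1}\sum_{j\ne i}\phi(Y_j^\top v)-\E\phi(P^\top v)\Big|\le4\sqrt{\frac{\delta\tr(M^{-1}\Omega)}{n-1}}\le\beta
\]
for a small constant $\delta$. By the bounded differences inequality, the supremum is at most $2\beta$ except with probability $e^{-2(n-1)\beta^2}$. In that case $v^\top\hat S_iv\ge2\beta^2$ on $\mathcal V$, and hence $\hat S_i+M\succeq\min(2\beta^2,\delta)I$. Always $\|R_i\|\le\tr M^{-1}\lesssim n$. Therefore $\|R\|\le\|R_i\|=O_*(1)$.

With $N=R^{1/2}MR^{1/2}\preceq I$, we have $R'=R^{1/2}NR^{1/2}$ and $R''=R^{1/2}(2N^2-N)R^{1/2}$. Both have norm at most $\|R\|$. Moreover
\[
\hat u=xw+R\cdot\frac1n\sum_jY_j(y-xY_j^\top w).
\]
The summands have bounded mean and norm $O_*(\sqrt n)$. Their average therefore has norm $O_*(1)$, by the Marcinkiewicz--Zygmund inequality in Hilbert space. So $\hat u,\hat u',\hat u''$ have norm $O_*(1)$, and the same holds with subscript $i$.

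\emph{Step 2: fluctuations.} Put $s_i=Y_i^\top R_iY_i/n$, $\tau_i=1/(1+s_i)\in(0,1]$ and $\varrho_i=y-Y_i^\top\hat u_i=O_*(1)$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
\begin{gathered}
R=R_i-\tau_iR_iY_iY_i^\top R_i/n,\qquad \hat u=\hat u_i+\tau_i\varrho_iR_iY_i/n,\\
y-Y_i^\top\hat u=\tau_i\varrho_i,\qquad \hat V=\hat V_i+\tau_i\varrho_i^2/n .
\end{gathered}
\end{equation}
In particular $\|\hat u-\hat u_i\|=O_*(n^{-1/2})$, and
\[
\|\hat u\|^2-\|\hat u_i\|^2=2\tau_i\varrho_i\hat u_i^\top R_iY_i/n+\tau_i^2\varrho_i^2Y_i^\top R_i^2Y_i/n^2 .
\]
Let $f$ be one of $\tr(BR)/n$, $v^\top\hat u$, $\|\hat u\|^2$ and $\hat V$, with $B$ and $v$ deterministic and bounded. By these identities, \eqref{eq:qf}, Step 1 and the product rule, deleting $Y_i$ changes each of $f,f',f''$ by $O_*(1/n)$. Burkholder's inequality for the Doob martingale then shows that each differs from its mean by $O_*(n^{-1/2})$.

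On an interval of length $2$ in $\log a$, any $C^1$ function $g$ satisfies
\begin{equation}\label{eq:sob}
\sup|g|\le\int(|g|+|g'|).
\end{equation}
So the bounds on $f-\E f$ and $f'-\E f'$ hold for the supremum over the window. It remains to compute expectations at a fixed $a$. Below, $\approx$ means equality up to $O_*(n^{-1/2})$.

\emph{Step 3: traces.} Let $\bar\tau=1/(1+\E\tr R/n)\gtrsim1$ and $\bar R=(\bar\tau I+M)^{-1}$. By \eqref{eq:qf} and Step 2, $\tau_i\approx\bar\tau$. We have $\bar R-R=\bar R(\hat S-\bar\tau I)R$. For bounded $B$, exchangeability gives
\[
\E\tr(B\bar R\hat SR)/n=\E[\tau_1Y_1^\top R_1B\bar RY_1/n]\approx\bar\tau\,\E\tr(B\bar RR)/n .
\]
Hence $\E\tr(BR)/n\approx\tr(B\bar R)/n$.

With $B=I$, this says that the function $t\mapsto t+n^{-1}\tr\big(t(tI+M)^{-1}\big)$ is $\approx1$ at $\bar\tau$. The function has slope at least $1$ and equals $1$ at $\tau$. Therefore
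\begin{equation}\label{eq:tr}
\tau_i\approx\bar\tau\approx\tau,\qquad \tr(BR)/n\approx\tr(BH)/(n\tau).
\end{equation}

\emph{Step 4: the portfolio.} Let $\Delta=\hat u-u^*$ and $\Lambda=(\tau\Omega+M)^{-1}$. Then $\|\Lambda\|\lesssim1$, and $\Lambda-H/\tau$ has rank at most one. The two first-order conditions are
\begin{equation}\label{eq:foc}
M(\hat u-xw)=\frac1n\sum_i\tau_i\varrho_iY_i,\qquad M(u^*-xw)=\tau(y\mu-\Omega u^*).
\end{equation}
Also $\E[\varrho_1Y_1\mid Y_2,\dots,Y_n]=y\mu-\Omega\hat u_1$.

Take the inner product of the difference of the equations \eqref{eq:foc} with $\Lambda v$, for bounded deterministic $v$. Taking expectations gives $\E v^\top\Lambda M\Delta\approx-\tau\E v^\top\Lambda\Omega\Delta$, that is, $\E v^\top\Delta\approx0$. By Step 2, $v^\top\Delta\approx0$. In particular,
\begin{equation}\label{eq:lin}
\hat e\approx e^*,\qquad \hat L\approx e^{*2}+\|u^*\|^2+\|\Delta\|^2 .
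\end{equation}

Next use the test vector $\Lambda\Delta=\Lambda(\hat u_1-u^*)+\tau_1\varrho_1\Lambda R_1Y_1/n$. By exchangeability, \eqref{eq:qf} and \eqref{eq:tr},
\begin{align*}
\E\Delta^\top\Lambda M(\hat u-xw)
&=\E[\tau_1\varrho_1(\hat u_1-u^*)^\top\Lambda Y_1]+\E[\tau_1^2\varrho_1^2Y_1^\top R_1\Lambda Y_1/n]\\
&\approx\tau\,\E\Delta^\top\Lambda(y\mu-\Omega\hat u)+d_2\,\E\hat L ,
\end{align*}
where we used $\E\varrho_1^2\approx\E\hat L$. Subtracting the second equation of \eqref{eq:foc} yields $\E\|\Delta\|^2\approx d_2\E\hat L$. Together with \eqref{eq:lin} and $1-d_2\gtrsim1$, this gives $\E\hat L\approx L^*$.

The conditions \eqref{eq:foc} also give
\[
\hat V=\frac1n\sum_i\tau_i\varrho_i(y-xY_i^\top w),\qquad V^*=\tau\,\E[(y-P^\top u^*)(y-xP^\top w)].
\]
Since $\tau_1\approx\tau$ and $\E v^\top(\hat u_1-u^*)\approx0$ for bounded $v$, we get $\E\hat V\approx V^*$. With Step 2, this proves the lemma for $\hat V$, $\hat e$ and $\hat L=\hat e^2+\|\hat u\|^2$.

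\emph{Step 5: the estimators.} By \eqref{eq:loo}, $\hat\tau=n^{-1}\sum_i\tau_i$. The difference $s_i-\tr R/n$ and its derivative are $O_*(n^{-1/2})$. So \eqref{eq:sob} and Steps 2--3 give $\hat\tau\approx\tau$ uniformly on the window. By Jensen's inequality, $1/\hat\tau\le1+n^{-1}\sum_is_i$. The right side increases with $a$, so $\sup1/\hat\tau=O_*(1)$.

The numerator of $\tilde e$ is $\frac12\partial_y\hat V$, which is uniformly $\approx\frac12\partial_yV^*=\tau e^*$. The mean squared residual in $\tilde L$ equals $\hat V+\hat V'$. It concentrates uniformly by Step 2, and its expectation is $\E\tau_1^2\varrho_1^2\approx\tau^2L^*$. \qed

\subsection{Propagation of errors}

Let $\eps_k$ be the supremum in Lemma~\ref{lem:ridge} for $(Q_k,w_k)$ and $a_\circ=a_{k+1}^*$, and set $\cE=\sum_{k<T}\eps_k$. When all $a_k^*\lesssim1$, Minkowski's inequality gives $\cE=O_*(T/\sqrt n)$.

Put $\delta_k=|\log(a_k/a_k^*)|$. Let $\bar\eps_k$ be the largest difference between a coefficient of $\hat V_k,\hat e_k,\hat L_k,\tilde e_k$ or $\tilde L_k$ at the random point $a_{k+1}$ and the corresponding starred coefficient at $a_{k+1}^*$.

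Nonexpansiveness alone would bound $\sum_k\bar\eps_k$ only by $CT\cE$. The factor $T$ disappears because the coefficients move only where the recursion contracts.

\begin{lemma}\label{lem:prop}
Suppose all $a_k^*\lesssim1$.
\begin{enumerate}
\item[(a)] If all $w_k=0$ or all $a_k^*\gtrsim1$, then $\sum_k\bar\eps_k\lesssim\cE$ on $\{\cE\le1/C\}$.
\item[(b)] If all $a_k^*\gtrsim1$, then $\max_k(\delta_k+\bar\eps_k)\lesssim\max_k\eps_k$ on $\{\max_k\eps_k\le1/C\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\delta_{k+1}\le1$. Let $J_k\ge0$ be the integral of $\pi_k$ over the interval between $\log a_{k+1}$ and $\log a_{k+1}^*$. Since $0\le\pi_k\le1$,
\[
|\log F_k(a_{k+1})-\log F_k(a_{k+1}^*)|=\delta_{k+1}-J_k .
\]
Parts (a) and (c) of Lemma~\ref{lem:det} therefore give
\[
\delta_k\le\delta_{k+1}-J_k+C\eps_k,\qquad \bar\eps_k\lesssim\eps_k+J_k .
\]
In case (a), backward induction from $\delta_T=0$ shows $\delta_k\le C\cE\le1$ for all $k$. Summing the first inequality gives $\sum_kJ_k\le C\cE$. In case (b), $\delta_{k+1}/C\le J_k\le\delta_{k+1}$ by Lemma~\ref{lem:det}(b). Induction then gives $\delta_k\lesssim\max_j\eps_j$, and the bound on $\bar\eps_k$ follows.
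\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas \ref{lem:det}(d) and \ref{lem:prop}(a), $\sum_k\bar\eps_k\lesssim\cE$ in all three cases. The argument below uses only this bound and the definition of a system, so it applies equally to $\widetilde\SR$.

\emph{Case (i).} We have $a_k^*\asymp1$. By \eqref{eq:c2} and Lemma~\ref{lem:det}, $1+c_0^*\gtrsim1$ and $-c_0^*\ge d_{1,T-1}\gtrsim1$. The mean and variance of $X_T$ are rational functions of a bounded number of bounded coefficients. Their denominators are products of the $a_k$, $c_0$ and $1+c_0$. Hence both differ from their starred values by $O(\cE)$. The claim follows from $\Var X_T^*\ge1/K$.

\emph{Case (ii).} In each system $V_k=\sC_ky^2$, $e_k=\eta_ky$ and $L_k=g_ky^2$ for scalars $\eta_k,g_k$. So $\sA_k=r^2\sC_k$ and $\sB_k=r\sC_k$. It follows that
\[
\bar X_k=\gamma r^{k-T},\qquad 1+c_0=\prod_k\sC_k\in(0,1),\qquad b_0=r^T(1+c_0).
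\]
Thus $\gamma-r^T$ equals $1/(2\omega(1+c_0))$ or $(X_\tg-r^T)/(-c_0)$, and is positive. Since $y_k=r(\bar X_k-X_k)$, \eqref{eq:fwd} gives
\[
\E(\gamma-X_T)=(\gamma-r^T)\prod_k\eta_k,\qquad \E(\gamma-X_T)^2=(\gamma-r^T)^2\prod_kg_k .
\]
Therefore
\begin{equation}\label{eq:prod}
\sqrt T\,\SR=\frac{1-\prod_k\eta_k}{\big(\prod_kg_k\big)^{1/2}\big(1-\prod_k(\eta_k^2/g_k)\big)^{1/2}} .
\end{equation}
Substituting \eqref{eq:w0} gives \eqref{eq:zero}.

Since $\eta_k^*,g_k^*\asymp1$, each product in \eqref{eq:prod} equals its starred value times $1+O(\cE)$. In the last period $a=1$, so $m_{1,T-1}\ge\tau\mu^\top(I+Q_{T-1})^{-1}\mu\gtrsim1$ and $\kappa_{T-1}-1\gtrsim1$. Hence
\[
\prod_k\eta_k^*\le\frac1{1+m_{1,T-1}}\le1-\frac1C,\qquad \prod_k\frac{\eta_k^{*2}}{g_k^*}\le\frac1{\kappa_{T-1}}\le1-\frac1C .
\]
So the two subtractions in \eqref{eq:prod} preserve the relative error $O(\cE)$.

\emph{Case (iii).} We first control the goals. By Lemma~\ref{lem:det}(a,b), the numbers $\sA_k^*$, $1-\sC_k^*$ and $\sC_k^*-\sB_k^{*2}/\sA_k^*$ are $\asymp1$. So is $\sB_k^*$, because $|\mu^\top(I-H)w_k|\le\sqrt\theta\,\|w_k\|\le r-1/K$. Their sample versions thus have relative error $O(\bar\eps_k)$.

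It follows that all $a_k$ and $b_k$ have relative error $O(\cE)$. So do $1+c_0$ and $-c_0$, which are sums of positive terms by \eqref{eq:c} and \eqref{eq:c2}. So do $\gamma\ne0$ and $\bar X_0$, where in the target version we use the last condition of Assumption~\ref{as:ref}. Finally $\bar X_{k+1}=\lambda_k\bar X_k$, where $\lambda_k=\sA_k/\sB_k\asymp1$ has error $O(\bar\eps_k)$.

Next we control wealth. Given $(X_k,\bar X_k)=(x,\bar x)$, the second-moment matrix of $(X_{k+1},\bar X_{k+1})$ is
\[
\Phi_k(x,\bar x)=\begin{pmatrix}\ell^2+\sigma^2&\ell\lambda_k\bar x\\ \ell\lambda_k\bar x&\lambda_k^2\bar x^2\end{pmatrix},\qquad \ell=\lambda_k\bar x-e_k,\quad\sigma^2=L_k-e_k^2,
\]
with $e_k$ and $L_k$ evaluated at $(x,\lambda_k\bar x-rx)$. Put $N^2=x^2+\bar x^2$. Lemma~\ref{lem:det} gives $\ell^{*2}\lesssim N^2\lesssim\sigma^{*2}$. Hence, for $t\in\mathbb R^2$,
\[
t^\top\Phi_k^*t=t_1^2\sigma^{*2}+(t_1\ell^*+t_2\lambda_k^*\bar x)^2\gtrsim t_1^2N^2+t_2^2\bar x^2 .
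\]
The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $\Phi_k-\Phi_k^*$ are $O(\bar\eps_kN^2)$, $O(\bar\eps_kN|\bar x|)$ and $O(\bar\eps_k\bar x^2)$. Therefore
\begin{equation}\label{eq:loew}
(1-C\bar\eps_k)\Phi_k^*(x,\bar x)\preceq\Phi_k(x,\bar x)\preceq(1+C\bar\eps_k)\Phi_k^*(x,\bar x).
\end{equation}
The same entrywise bounds, with $\cE$ in place of $\bar\eps_k$, compare $\Phi_0(1,\bar X_0)$ with $\Phi_0^*(1,\bar X_0^*)$.

Let $W_k$ be the second-moment matrix of $(X_k,\bar X_k)$. The entries of $\Phi_k$ are quadratic forms, so $W_k\mapsto W_{k+1}$ is a linear map. This map preserves the semidefinite order, and \eqref{eq:loew} extends from rank-one matrices to all positive semidefinite ones. Induction gives
\[
(1-C\cE)W_T^*\preceq W_T\preceq(1+C\cE)W_T^* .
\]
Since $\bar X_T=\gamma\ne0$, we have $\Var X_T=\min_s(1,s)W_T(1,s)^\top$. So the variance has relative error $O(\cE)$.

Also $\E X_T=(W_T)_{12}/\gamma$ and $|(W_T-W_T^*)_{12}|\lesssim\cE\,|\gamma^*|\,(\E X_T^{*2})^{1/2}$. The last period gives
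\[
\E X_T^{*2}=\E(\ell^{*2}+\sigma^{*2})\lesssim\E\sigma^{*2}\le\Var X_T^* .
\]
Thus $|\E X_T-\E X_T^*|\lesssim\cE\sqrt{\Var X_T^*}$, and (iii) follows. \qed

\subsection{Proofs of Corollaries \ref{cor:scaled} and \ref{cor:cap}}

Suppose in \eqref{eq:prod} that $\eta_k^*,g_k^*\asymp1$, and that $\eta_k^*$ and $\eta_k^{*2}/g_k^*$ are at most $1-1/C$ for every $k$. Suppose all $\eta_k,g_k$ are within a small $\eps$ of their starred values. The two subtracted products have the form $e^{-s}$, where $s\gtrsim T$ has error $O(T\eps)$. The derivative of $\log(1-e^{-s})$ is at most $1/s$. Hence, uniformly in $T$,
\begin{equation}\label{eq:log}
\log\frac{\SR}{\SR^*}=-\frac12\sum_{k<T}\log\frac{g_k}{g_k^*}+O(\eps).
\end{equation}
If $Q_k=a_{k+1}Q$, every period solves \eqref{eq:ridge} with penalty $Q$ and $a=1$. The identity \eqref{eq:prod} is algebraic and still holds. Lemma~\ref{lem:ridge} supplies a single $\eps=O_*(n^{-1/2})$ for all $k$ and $T$. This proves Corollary~\ref{cor:scaled}.

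For Corollary~\ref{cor:cap}, recall that $a_T=1$. Lemmas \ref{lem:ridge} and \ref{lem:det}(b) show that, with probability tending to one,
\[
\Var(X_T\mid X_{T-1})\gtrsim X_{T-1}^2+y_{T-1}^2\gtrsim(\E[X_T\mid X_{T-1}])^2 .
\]
Taking expectations gives $\Var X_T\gtrsim(\E X_T)^2$. Since $r^T>0$, we get $\sqrt T\,\SR\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Choice of penalty.} Put
\[
h=\frac{r^2-1}{\theta+r^2p/n},\qquad\tau=1-\frac{hp}{n},\qquad\rho_n=\frac{\tau(1-h)}{h}.
\]
Both $h$ and $\tau$ have limits in $(0,1)$. At $a=1$ they solve \eqref{eq:tau} with $H=hI$, and $F(1)=r^2\tau/(1+h\theta)=1$. Thus all $a_k^*=1$. The hypotheses of Theorem~\ref{thm:main}(ii) hold for large $n$ with any $\nu\in(1-r^{-2},c)$.

All $\eps_k$ coincide. By Lemma~\ref{lem:prop}(b), $\max_k(\delta_k+\bar\eps_k)=O_P(n^{-1/2})$ for any $T$. In particular \eqref{eq:log} holds with $\eps=O_P(n^{-1/2})$. Write $\hat u_k=\hat u(a_{k+1};0,1)$ and $\hat u=\hat u(1;0,1)$. Since $\|\hat u'\|\lesssim\|\hat\mu\|$ near $a=1$, we have $\max_k\|\hat u_k-\hat u\|=o_P(1)$.

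\emph{Components orthogonal to the sample mean.} Let $\parallel$ and $\perp$ denote the components along and orthogonal to $\hat\mu$. We have $\|\hat\mu\|^2\to\theta+c$ and $\mu^\top\hat\mu\to\theta$ in probability. By Lemma~\ref{lem:ridge} and \eqref{eq:w0}, up to $o_P(1)$,
\[
\hat\mu^\top\hat u=1-\hat V(1;0,1)=\frac{h(\theta+c)}{1+h\theta},\qquad\|\hat u\|^2=\frac{\kappa h^2(\theta+c)}{(1+h\theta)^2}.
\]
Consequently, again up to $o_P(1)$,
\begin{equation}\label{eq:perp}
\|\mu_\perp\|^2=\frac{\theta c}{\theta+c},\qquad\|\hat u_\perp\|^2=\frac{(\kappa-1)h^2(\theta+c)}{(1+h\theta)^2},\qquad1-\mu_\parallel^\top\hat u=\frac1{1+h\theta}.
\end{equation}
All three are bounded away from zero.

\emph{A random rotation.} Given the sample, draw $U$ uniformly from the orthogonal matrices that fix $\hat\mu$. For Gaussian returns, $\hat\Sigma$ is orthogonally invariant and independent of $\hat\mu$. So replacing $\hat\Sigma$ by $U\hat\Sigma U^\top$ preserves the law of $\SR$. This replacement leaves every $a_k$ unchanged and sends $\hat u_k$ to $U\hat u_k$. It turns $g_k$ into
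\[
g_k(\zeta)=\big(\eta_k^0-\|\mu_\perp\|\,\zeta^\top\hat u_k\big)^2+\|\hat u_k\|^2,\qquad\eta_k^0=1-\mu_\parallel^\top\hat u_k ,
\]
where, given the sample, $\zeta$ is uniform on the unit sphere of $\hat\mu^\perp$.

The second derivative of $s\mapsto\log(s^2+\|\hat u_k\|^2)$ is at most $2/\|\hat u_k\|^2$ in absolute value. The conditional mean of $(\zeta^\top\hat u_k)^2$ is at most $\|\hat u_k\|^2/(p-1)$. Taylor's formula and \eqref{eq:log} therefore give, for the rotated sample,
\[
\frac{\sqrt n}{T}\log\frac{\SR}{s_n}=Z_n+\sqrt n\,\zeta^\top v+O_P\Big(\frac1{\sqrt n}+\frac1T\Big),\qquad v=\frac{\|\mu_\perp\|}{T}\sum_{k<T}\frac{\eta_k^0}{g_k(0)}\,\hat u_k ,
\]
where $Z_n$ and $v$ depend only on the original sample.

By \eqref{eq:perp} and $\max_k\|\hat u_k-\hat u\|=o_P(1)$, we have $\|v_\perp\|\ge1/C$ with probability tending to one. Given the sample, $\zeta^\top v/\|v_\perp\|$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. After multiplication by $\sqrt{p-1}$, its distribution function converges uniformly to the standard normal one. So the conditional probability that $Z_n+\sqrt n\,\zeta^\top v$ lies in $[-2\delta,2\delta]$ is at most $C\delta+o(1)$. Since the remainder is $o_P(1)$, the theorem follows. \qed

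\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
For a nonconstant square-integrable $Z$,
\begin{equation}\label{eq:hj}
\min_s\E(1-sZ)^2=\frac1{1+(\E Z)^2/\Var Z}.
\end{equation}
In particular, $\min_{u\in\mathcal U_k}\E(1-P^\top u)^2=1/(1+\vartheta_k)$.

For any admissible policy and any $s$, put $Z_k=1-s\sum_{j<k}r^{T-1-j}P_j^\top u_j$. Since $\mathcal U_k$ is a linear space, conditioning on the past gives $\E Z_{k+1}^2\ge\E Z_k^2/(1+\vartheta_k)$. As $Z_T=1-s(X_T-r^T)$, the upper bound follows from \eqref{eq:hj}.

For the second claim, work on the event $\{\max_k\eps_k\le1/C\}$. By Markov's inequality with fourth moments, its complement has probability $O(T/n^2)$. On this event every $a_{k+1}$ lies in its window, by Lemma~\ref{lem:prop}(b).

Let $G_k(x,y)=\E\big(1-P^\top\hat u_k(a_{k+1};x,y)\big)^2$. This is \eqref{eq:G} with $(\hat e,\hat L)$ in place of $(\tilde e,\tilde L)$. Hence $G_k$ and $\tilde G_k$ have bounded coefficients that differ by $O(\eps_k)$.

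The quadratic part of $G_k$ is at least $\hat L_k-\hat e_k^2$. By Lemma~\ref{lem:det}(b) and \eqref{eq:w0}, this is $\gtrsim x^2+y^2$ if $w_k$ is active and $\gtrsim y^2$ if $w_k=0$. So the minimizers of $G_k$ and $\tilde G_k$ differ by $O(\eps_k)$. The gradient of $G_k$ vanishes at its own minimizer, and $\vartheta_k\le\theta$. Therefore
\[
\E(1-P^\top f_k)^2\le\frac{1+C\eps_k^2}{1+\vartheta_k}.
\]

Under the recalibrated policy, $X_T-r^T=(\Gamma-r^T)Z$ with $Z=1-\prod_k(1-P_k^\top f_k)$. We have $1+T\,\SR_{\rm cal}^2\ge1/\E(1-Z)^2$. This follows from \eqref{eq:hj} if $\E Z>0$, and from $\E(1-Z)^2\ge1$ otherwise. By independence of the future returns,
\[
1+T\,\SR_{\rm cal}^2\ge\exp\Big(-C\sum_k\eps_k^2\Big)\prod_k(1+\vartheta_k).
\]
Since $\sum_k\eps_k^2=O_*(T/n)$, the second claim follows.

Finally, under the last condition of the theorem, $m_{1,k}\gtrsim1$ because $a\tau\asymp1$. So $u=\hat u_k(a_{k+1};0,1)$ satisfies $\mu^\top u=m_{1,k}/(1+m_{1,k})+O(\bar\eps_k)\gtrsim1$ and $\|u\|\lesssim1$. Hence $\vartheta_k\gtrsim1$ for all $k$.
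\end{proof}

\end{document}
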